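# Consistency of the Elastic Net in Linear Mixed Models via a Polynomial Bound on the Likelihood

Claude

*Autonomous unpublished manuscript*

Keywords: Linear mixed model; Elastic Net penalty; Consistency; Variable selection

## Abstract

Penalized likelihood is a common way to select the fixed and random effects of a linear mixed model together. Sidi, Ritov and Ungar (2017) proposed an Elastic Net penalty for this purpose. Their main theorem states that the penalized likelihood, restricted to the true support, has a consistent local maximizer. The usual proof of such a result controls the Hessian of the likelihood near the true parameter through its third derivatives. We instead complete a square, which bounds the log-likelihood ratio by a polynomial whose coefficients are sample sums. This proves their theorem, with a misprinted rate condition corrected, and removes their assumption on third derivatives. The setting is $m$ independent, identically distributed Gaussian subjects, a known error variance and a fixed set of non-zero parameters. We assume only a finite, positive definite Fisher information and tuning parameters of order $o(m)$. Their second theorem, on sparsity, is false as printed. We prove a corrected version for bounded designs and a larger $\ell_1$ penalty.

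## 1 Introduction

Linear mixed models (LMMs) describe longitudinal and clustered data by adding subject-specific random effects to a regression. When there are many candidate covariates, both kinds of effects must be selected. Bondell et al. (2010) did this with an Adaptive LASSO penalty. Sidi et al. (2017) used the Elastic Net of Zou and Hastie (2005) to accommodate correlated covariates, and called their method LMMEN.

The log-likelihood of an LMM is not concave in the covariance parameters. Consistency proofs therefore work near the true value, and most of their effort goes into making a quadratic approximation uniform there.

This paper shows that the Gaussian form of the likelihood makes that work unnecessary. One algebraic identity bounds the log-likelihood ratio by a polynomial. A polynomial has finitely many coefficients, so the ordinary law of large numbers gives a uniform bound. In the setting of the abstract this proves the consistency theorem of Sidi et al. (2017), with an explicit rate and one regularity condition in place of two.

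Section 2 gives the model and reviews earlier proofs. Section 3 defines the reparameterization and the penalty, Section 4 states the theorems, and Section 5 is a discussion. The proofs are in Appendix A. Appendix B treats the rate condition as it was printed.

## 2 Model

The data $(X_i,Z_i,y_i)$, $i=1,\dots,m$, are independent and identically distributed. The designs $X_i$ and $Z_i$ have $n_i$ rows and have $p$ and $q$ columns respectively. Given the designs,

$$y_i\sim N(X_i\beta,V_i),\qquad V_i=\sigma^2(I+Z_iDZ_i'),$$

where $\sigma^2>0$ is known. Up to a constant, the log-likelihood is $L=\sum_i L_i$, with

$$L_i=-\tfrac12\log|V_i|-\tfrac12(y_i-X_i\beta)'V_i^{-1}(y_i-X_i\beta).$$

Fan and Li (2001) gave the standard consistency proof for penalized likelihood. They expand the likelihood on a shrinking sphere, identify the limit of the Hessian with minus the information, and bound the remainder by an integrable envelope for the third derivatives. Sidi et al. (2017) follow this proof, as do Ghosh and Thoresen (2016) for non-concave penalties.

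Kuchibhotla (2018) obtains deterministic error bounds for smooth M-estimators from a fixed point theorem. Zwiernik et al. (2017) find a region on which a Gaussian likelihood with linear covariance structure is concave. Shedden and Ekvall (2026) prove local concavity for the restricted likelihood of an LMM. These arguments reach other estimators and settings, but each requires control of the Hessian throughout a region.

Spokoiny (2012) is closest in spirit to this paper. He brackets a general log-likelihood ratio between two quadratics, with an error controlled by exponential moments and chaining. For the LMM we need only an upper bracket. By allowing a polynomial of higher degree, we can write one down with no error term.

| Research | Source of uniformity near the truth | What must be controlled |
|---|---|---|
| This paper | Explicit polynomial bound | Finitely many sample means |
| Fan and Li (2001); Sidi et al. (2017) | Taylor expansion | Hessian and third derivatives |
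| Kuchibhotla (2018) | Fixed point theorem | Hessian on a ball |
| Zwiernik et al. (2017); Shedden and Ekvall (2026) | Local concavity | Hessian on a region |
| Spokoiny (2012) | Quadratic bracketing | An empirical process |

Table 1: Methods for localizing a likelihood maximizer.

The ingredients of our proof are familiar. The standardized covariance perturbation $A$ appears, for example, in Shedden and Ekvall (2026). Quadratic bounds on the log-determinant are used by Rothman et al. (2008). Completing the square is the variational formula $x'V^{-1}x=\max_u(2u'x-u'Vu)$ with its remainder kept. The last step is the "basic inequality" of LASSO theory (Bühlmann and van de Geer, 2011). Our contribution is to combine these into the polynomial bound (3), which we have not seen used for this purpose.

## 3 Reparameterization and Penalty

Following Chen and Dunson (2003), write $D=\Lambda\Gamma\Gamma'\Lambda$. Here $\Lambda=\mathrm{diag}(d_1,\dots,d_q)$ with $d_j\ge0$, and $\Gamma$ is lower triangular with unit diagonal and free entries $\gamma$. The parameter is $\phi=(\beta',d',\gamma')'\in\mathbb R^k$. As in the asymptotic analysis of Sidi et al. (2017), the criterion to be maximized is

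$$Q(\phi)=L(\phi)-\tilde P(\beta,d),\qquad \tilde P(\beta,d)=\lambda_1^f\|\beta\|_1+\lambda_1^r\|d\|_1+\lambda_2^f\|\beta\|^2+\lambda_2^r\|d\|^2 .$$

The four tuning parameters are non-negative, non-random sequences indexed by $m$. Put $\lambda_1=\lambda_1^f+\lambda_1^r$ and $\lambda_2=\lambda_2^f+\lambda_2^r$. Unmarked norms are Euclidean for vectors and spectral for matrices.

## 4 Asymptotics

Write the true value as $\phi_0=(\phi_{10}',0')'$, where $\phi_{10}\in\mathbb R^s$ collects the non-zero, or *active*, coordinates. Let $L^1(\phi_1)$ and $Q^1(\phi_1)$ denote $L$ and $Q$ at $(\phi_1',0')'$.

Throughout, $\phi_{10}$ and the joint law of $y_i$ and the active columns of $X_i,Z_i$ do not depend on $m$. The dimensions $p$ and $q$ may grow. The first theorem needs one condition.

**C1** The Fisher information $\mathcal I$ for $\phi_1$, the covariance of one subject's score at $\phi_{10}$, is finite and positive definite.

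**Theorem 1.** *Suppose that C1 holds and that $(\lambda_1+\lambda_2)/m\to0$. Then there is an estimator $\hat\phi_1$ that is a local maximizer of $Q^1$ with probability tending to one, and*

$$\|\hat\phi_1-\phi_{10}\|=O_P\!\left(m^{-1/2}+\frac{\lambda_1+\lambda_2}{m}\right).$$

*In particular, $\|\hat\phi_1-\phi_{10}\|=o_P(w_m)$ whenever*

$$w_mm^{1/2}\to\infty,\qquad \frac{\lambda_1\sqrt s}{mw_m}\to0,\qquad \frac{\lambda_2s}{mw_m}\to0. \tag{1}$$

For a consistency rate $w_m\to0$, the conditions (1) already imply $(\lambda_1+\lambda_2)/m\to0$. This gives Theorem 1 of Sidi et al. (2017), with $o_P$ in place of $O_P$ and without their condition C2 on third derivatives. Two points in reading their statement need comment.

First, they print $w_mm^{-1/2}\to\infty$. This is a misprint for the first condition in (1), since their proof needs a remainder of order $w_m^3$ to vanish. The printed condition implies ours and they assume $\lambda_2=o(m)$, so Theorem 1 also covers the printed statement whenever $\lambda_1=o(m)$. Appendix B shows that otherwise the printed statement can fail, and proves it under second moments when $\lambda_1^r>0$.

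Second, their proof treats $s$ as fixed, and some such restriction is necessary. With $X_i=I_s$, no active random effects and no penalty, the error has exact order $\sqrt{s/m}$, and none of the rate conditions limits $s$.

Their Theorem 2 asserts that $\phi_2=0$ maximizes $Q$ over the inactive coordinates $\phi_2$ in an $m^{-1/2}$ neighborhood, once the penalty tends to infinity. This fails already at $\phi_1=\phi_{10}$, for two reasons:

- An inactive fixed effect with positive information has a score of order $\sqrt m$. If $\lambda_1^f=o(\sqrt m)$, moving that coefficient slightly off zero increases $Q$ with probability tending to one.
- The entries of $\gamma$ are not penalized. If a zero entry has a non-zero score, moving it increases $Q$ for any tuning parameters.

We therefore enlarge the penalty and leave $\gamma$ unchanged. Let $\phi^\circ$ be $\phi$ with the inactive entries of $\beta$ and $d$ set to zero.

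**Theorem 2.** *Suppose that $n_i$ and the entries of $X_i,Z_i$ are bounded uniformly in $m$, that $\log k=o(m)$, and that $\min(\lambda_1^f,\lambda_1^r)/\sqrt{m\log k}\to\infty$. For every $M>0$, with probability tending to one,*

$$Q(\phi)\le Q(\phi^\circ)\quad\text{for all }\phi\text{ with }\|\phi-\phi_0\|_1\le Mm^{-1/2}.$$

## 5 Discussion

The proof of Theorem 1 uses one identity, two scalar inequalities, Chebyshev's inequality and the weak law of large numbers. It involves no Hessian of the likelihood, no third-derivative envelope and no uniform limit theorem. It also needs no moments of $Z_i$ beyond what C1 implies, because standardizing by the true covariance makes the active random-effects design bounded.

Like the original theorem, Theorem 1 concerns a local maximizer on the true support. Under the penalties of Theorem 2, its error bound is of larger order than $m^{-1/2}$. The two theorems therefore do not combine into an oracle property.

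## A Appendix: Proofs

*Proof of Theorem 1.* Put $h=\phi_1-\phi_{10}$, and let $h_\beta$ be its fixed-effects part. Delete the inactive columns of $X_i$ and $Z_i$, and the corresponding rows and columns of $D$. The remaining matrix $D(h)$ is a polynomial in $h$. Also $D(0)$ is positive definite, being a principal submatrix of the positive definite $\Gamma\Gamma'$ scaled by non-zero $d_j$.

For one subject, drop the index $i$, let $V_0$ be the true covariance, and set

$$\xi=V_0^{-1/2}(y-X\beta_{10}),\qquad a=V_0^{-1/2}Xh_\beta,\qquad A=B\{D(h)-D(0)\}B',\qquad B=\sigma V_0^{-1/2}Z .$$

Given the design, $\xi$ is standard normal, and $V_0^{-1/2}VV_0^{-1/2}=I+A$. The matrix $B$ has at most $s$ columns and satisfies $BD(0)B'\preceq I$, so it is bounded uniformly over designs. Thus $A$ is a polynomial in $h$, with no constant term and with coefficients bounded in Frobenius norm. Choose $r\in(0,1]$, smaller than every active $d_j$, such that $\|A\|\le1/4$ whenever $\|h\|\le r$.

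*Step 1: complete the square.* Let $v=a+A\xi$, so that $\xi-a=(I+A)\xi-v$. Then

$$\begin{aligned}L_i(\phi_{10}+h)-L_i(\phi_{10})&=\tfrac12\|\xi\|^2-\tfrac12(\xi-a)'(I+A)^{-1}(\xi-a)-\tfrac12\log|I+A|\\ &=a'\xi+\tfrac12\xi'A\xi-\tfrac12\log|I+A|-\tfrac12v'(I+A)^{-1}v.\end{aligned}\tag{2}$$

For $|x|\le1/4$ we have $(1+x)^{-1}\ge\frac45$ and $x-\log(1+x)=\int_0^x\frac{t}{1+t}\,dt\le\frac23x^2$. Applying both to the eigenvalues of $A$ gives, for $\|h\|\le r$,

$$L_i(\phi_{10}+h)-L_i(\phi_{10})\le G_i(h):=a'\xi+\tfrac12(\xi'A\xi-\mathrm{tr}A)+\tfrac13\mathrm{tr}A^2-\tfrac25\|a+A\xi\|^2. \tag{3}$$

*Step 2: average the coefficients.* The bound $G_i$ is a polynomial in $h$ with no constant term. Its linear part is $a'\xi+\frac12(\xi'A_1\xi-\mathrm{tr}A_1)$, where $A_1$ is the linear part of $A$. By (2), this is the score in direction $h$. It has mean zero and variance

$$h'\mathcal Ih=E\left(\|a\|^2+\tfrac12\mathrm{tr}A_1^2\right).$$

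By C1, $E\|a\|^2$ is finite, so all coefficients of $G_i$ are integrable. Since $E\|a+A\xi\|^2=E(\|a\|^2+\mathrm{tr}A^2)$,

$$EG_i(h)=-E\left(\tfrac25\|a\|^2+\tfrac1{15}\mathrm{tr}A^2\right)\le-\tfrac2{15}h'\mathcal Ih+O(\|h\|^3).$$

By C1, after decreasing $r$, this is at most $-2c\|h\|^2$ on $\|h\|\le r$, for some $c>0$.

The linear part of $\sum_iG_i(h)$ is $S'h$, where $S$ is the total score. Since $E\|S\|^2=m\,\mathrm{tr}\,\mathcal I$, we have $\|S\|=O_P(\sqrt m)$. Each of the finitely many other coefficients equals its expectation plus $o_P(m)$, by the law of large numbers, and multiplies a monomial bounded by $\|h\|^2$. Hence, with probability tending to one,

$$L^1(\phi_{10}+h)-L^1(\phi_{10})\le\|S\|\,\|h\|-cm\|h\|^2\qquad\text{for all }\|h\|\le r. \tag{4}$$

*Step 3: compare with the true value.* Because $|x|-|x+t|\le|t|$ and $x^2-(x+t)^2\le2|x||t|$, moving from $\phi_{10}$ to $\phi_{10}+h$ lowers the penalty by at most $K\|h\|$, where $K=\lambda_1\sqrt s+2\lambda_2\|\phi_{10}\|$. Let $\hat\phi_1=\phi_{10}+\hat h$ be a measurably chosen maximizer of the continuous function $Q^1$ over the ball $\|h\|\le r$. On the event (4),

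$$0\le Q^1(\hat\phi_1)-Q^1(\phi_{10})\le(\|S\|+K)\|\hat h\|-cm\|\hat h\|^2,\qquad\text{so}\qquad\|\hat h\|\le\frac{\|S\|+K}{cm}.$$

This is the stated rate. It tends to zero, so with probability tending to one $\hat\phi_1$ is interior to the ball and is a local maximizer. Under (1) the rate is $o(w_m)$. $\square$

The next proof is the usual comparison of score and penalty (Fan and Li, 2001, Lemma 1), with a union bound to allow $k$ to grow.

*Proof of Theorem 2.* Let $\mathcal B$ be the $\ell_1$ ball in the statement. Below, $C$ denotes constants independent of $m$ and $k$. On $\mathcal B$ the norm $\|\phi\|_1$ is bounded. Therefore $X_i\beta$, $Z_i\Lambda\Gamma$ and each of their first and second partial derivatives are bounded in norm by $C$. Since $V_i\succeq\sigma^2I$, every first and second partial derivative of $L_i$ is bounded on $\mathcal B$ by $F_i=C(1+\|\xi_i\|^2)$, with $\xi_i$ as above.

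Each coordinate $Y$ of $\nabla L_i(\phi_0)$ has mean zero. Since $\xi_i$ is normal of bounded dimension, for small $|u|$,

$$Ee^{uY}\le1+\tfrac12u^2E\left(F_i^2e^{|u|F_i}\right)\le e^{Cu^2}.$$

Markov's inequality with $u=\pm\sqrt{(\log k)/m}$ and a union bound give

$$P\left(\|\nabla L(\phi_0)\|_\infty>t\sqrt{m\log k}\right)\le2k^{1+C-t}.$$

By the mean value theorem,

$$\sup_{\mathcal B}\|\nabla L\|_\infty\le\|\nabla L(\phi_0)\|_\infty+Mm^{-1/2}\sum_iF_i=O_P\left(\sqrt{m\log k}\right).$$

With probability tending to one, this is below $\min(\lambda_1^f,\lambda_1^r)$. For $\phi\in\mathcal B$, the segment from $\phi$ to $\phi^\circ$ lies in $\mathcal B$, so

$$L(\phi)-L(\phi^\circ)\le\min(\lambda_1^f,\lambda_1^r)\,\|\phi-\phi^\circ\|_1\le\tilde P(\phi)-\tilde P(\phi^\circ).\qquad\square$$

## B Appendix: The Printed Rate Condition

Nothing here is needed for Theorems 1 and 2. The printed condition $w_mm^{-1/2}\to\infty$ forces $w_m\to\infty$ and permits $\lambda_1$ of order $m$ or larger. It then no longer expresses consistency.

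**The printed statement holds under second moments.** Assume C1, $\lambda_1^r>0$ and $E(\|X_i\|^2+\|y_i\|^2)<\infty$, where $X_i$ contains only the active columns. Set $d=0$ and $\gamma=\gamma_{10}$, and let $\tilde\beta$ maximize $Q^1$ in $\beta$.

At $d=0$ the criterion does not depend on $\gamma$. Near $(\tilde\beta,0,\gamma_{10})$ we have $D=O(\|d\|^2)$, so moving $d$ off zero gains $O(\|d\|^2)$ in likelihood and costs at least $\lambda_1^r\|d\|_1$. This point is therefore a local maximizer.

Comparison with $\beta=0$ gives $\sum_i\|X_i\tilde\beta\|^2\le4\sum_i\|y_i\|^2=O_P(m)$. By C1, $EX_i'X_i\succeq\sigma^2E(X_i'V_0^{-1}X_i)\succ0$, so $\tilde\beta=O_P(1)$. The local maximizer is thus within $O_P(1)=o_P(w_m)$ of $\phi_{10}$.

**It can fail without them.** Take $n_i=p=\sigma=1$ and $q=2$, with true values $\beta=d_1=d_2=\gamma=1$. Let $(X_i,Z_i)$ be $(0,(1,0))$, $(0,(1,1))$ or $(1,(0,W_i))$ with equal probabilities, where $P(W_i>t)=t^{-1/5}$ for $t\ge1$. The variances for the three types are

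$$1+d_1^2,\qquad 1+(d_1+d_2\gamma)^2+d_2^2,\qquad 1+W_i^2d_2^2(1+\gamma^2).$$

These have a non-singular Jacobian in $(d_1,d_2,\gamma)$ at the truth, and the third type carries information on $\beta$, so C1 holds. Near the truth, the third derivatives of $L_i$ are bounded by a multiple of $1+\xi_i^2$, so C2 of Sidi et al. holds too. Take $\lambda_1^r=w_m=m^2$ and the other tuning parameters equal to 1. All the printed rate conditions are met.

At every parameter value, $|\partial L_i/\partial d_1|\le1+y_i^2$ for the first two types, and this derivative vanishes for the third. Thus $\sup|\partial L/\partial d_1|=O_P(m)$, and with probability tending to one every local maximizer has $d_1=0$. The likelihood then depends on $(d_2,\gamma)$ only through $d_2^2(1+\gamma^2)$. If $d_2\ne0$, increasing $|\gamma|$ with this product fixed lowers the penalty, so a local maximizer also has $d_2=0$.

It follows that $|\hat\beta|\ge(|T|-1)/(m+2)$, where $T$ is the sum of the responses of the third type. Given the designs, $T$ is normal with standard deviation at least $\max_iW_i$, which exceeds $m^4$ with probability tending to one. Hence $|\hat\beta|/w_m\to\infty$ in probability, and no local maximizer is within $O_P(w_m)$ of the truth.
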